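# Determining Multi-way Arrays of Given CP Rank by Fiber Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caiafa and Cichocki extended the CUR matrix decomposition to the Tucker model in two ways. FSTD1 reads every fiber through a subtensor, whereas FSTD2 reads only as many fibers per mode as the Tucker rank. In this paper, we show that this saving is impossible, in the worst case, for the CP model. We ask how many exact entries determine a real $N$-way tensor of side $I$ and CP rank $R\le I$ among all tensors of CP rank at most $R$, when their positions may be chosen with full knowledge of the tensor. For every fixed $N$, the worst-case answer has order $R^{N-1}I$, although the model has at most $NRI$ parameters. For $R=(N-1)(P-1)+1$, we construct a tensor that is determined by a set of entries if and only if the set contains all the FSTD1 fibers through a subtensor of side $P$. In the other direction, a subtensor of side $R$ and at most $N(1+2(R-1)/N)^{N-1}$ fibers always suffice. This follows from a block structure shared by all the minimal CP decompositions of a tensor.

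**Keywords:** CP rank, CUR matrix decomposition, fiber sampling, lower bounds, $N$-way array, tensor completion.

## 1 Introduction

A matrix $\mathbf Y$ of rank $R$ is fixed by $R$ columns $\mathbf C$ and $R$ rows $\mathbf R$ that meet in a non-singular submatrix $\mathbf W$, since

$$\mathbf Y=\mathbf C\mathbf W^{-1}\mathbf R.\tag{1}$$

This formula reads as many entries as the model has parameters. Those entries are also a certificate: no other matrix of rank at most $R$ shares them.

After recalling the CANDECOMP/PARAFAC (CP) and Tucker models, Caiafa and Cichocki [1] asked whether a tensor has a similar representation by few entries. They gave two answers for the Tucker model. Their Fiber Sampling Tensor Decomposition of type 1 (FSTD1) selects $P$ indices in each mode and reads the $P^{N-1}$ fibers per mode through the resulting subtensor. Their type 2 (FSTD2) shows that most of these fibers can be discarded. A CP model has at most $NRI$ parameters, so one might expect a similar saving for it.

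In this paper we determine how much can be saved. Call a set of positions *determining* for a real tensor of CP rank $R$ if no other tensor of CP rank at most $R$ has the same entries there. Let $s(N,R,I)$ be the least number such that every $N$-way tensor of side $I$ and CP rank $R$ has a determining set of at most that size. For $N\ge2$ and $I\ge R$ we prove

$$P^N+NP^{N-1}(I-P)\;\le\;s(N,R,I)\;\le\;R^N+NQ^{N-1}(I-R),\tag{2}$$

where

$$P=\Big\lceil\frac R{N-1}\Big\rceil,\qquad Q=1+\frac{2(R-1)}N<2P+1 .$$

Thus $s(N,R,I)$ has order $R^{N-1}I$ for every fixed $N$. For all $N$ and $R$, the coefficient of $I$ is that of FSTD1 with $\Theta(1+R/N)$ indices per mode. We also prove the following.

- When $N-1$ divides $R-1$, there is a tensor for which the FSTD1 pattern is the only minimal determining set (Theorem 3).
- For $N=3$, we find $s(3,R,I)$ within a factor $4/3$ (Theorems 2 and 6). Even the diagonal 3-way tensor needs $\Omega(R^3)$ entries (Theorem 4).
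- For fixed $R$, $O(NI)$ entries suffice, with a constant that is necessarily exponential in $R$ (Theorem 7 and Corollary 2).

### 1.1 Related works

For the Tucker model, Zhang [2] attained the exact parameter count for 3-way tensors, and Cai, Hamm, Huang and Needell [3] characterized when fiber-based formulas are exact. The TT-cross formula [4] reconstructs a tensor with tensor train ranks at most $R$ from $O(NR^2I)$ entries. These results identify a tensor among those whose unfolding ranks do not exceed its own. They do not conflict with (2), because another tensor of the same CP rank can have larger unfolding ranks.

Unique completion of *generic* CP tensors is studied in [5, 6]. Haselby et al. [7] come within a logarithmic factor of the parameter count, under assumptions that include incoherence and two factor matrices of full column rank. Krishnamurthy and Singh [8] gave an adaptive method for incoherent tensors that reads about $R^{N-1/2}I$ entries for fixed $N$. They also proved a lower bound of order $R^{N-1}I\log I$ for *uniformly random* positions. That bound does not apply to well-chosen positions, for which we know of no earlier lower bound of higher order than the parameter count.

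Our main example is the tensor of truncated polynomial multiplication. Its rank is known (see [9] for $N=3$ and [10] for general $N$), and we include the usual substitution proof. What we need is the abundance of its minimal decompositions. For side two, Bernardi, Oneto and Santarsiero [11] showed over $\mathbb C$ that, up to scale, all rank-1 tensors but one occur in them.

Our upper bound starts from the splitting theorem of Lovitz and Petrov [12], which compares two decompositions. Proposition 2 is a relative version of that theorem and follows their method. The new step is Proposition 3, which allows all minimal decompositions to be treated at once.

### 1.2 Notation and definitions

We mostly use the notation of [1]. Tensors $\underline{\mathbf Y}\in\mathbb R^{I_1\times\dots\times I_N}$, $N\ge2$, are underlined. The $n$-mode unfolding is $\mathbf Y_{(n)}$, and $[\![\underline{\mathbf W};\mathbf M_1,\dots,\mathbf M_N]\!]$ is the product of $\underline{\mathbf W}$ by $\mathbf M_n$ in each mode $n$. A tensor has *side* $I$ if all $I_n=I$. Coordinate vectors are denoted by $\mathbf e_i$.

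Index sets $\mathcal I_1,\dots,\mathcal I_N$ define the subtensor $\underline{\mathbf W}=\underline{\mathbf Y}(\mathcal I_1,\dots,\mathcal I_N)$. Their *cross* is the set of positions with $i_n\notin\mathcal I_n$ for at most one $n$. This is the set read by FSTD1.

A *term* is a nonzero outer product $z=\mathbf z_1\circ\dots\circ\mathbf z_N$, and $z^{(n)}$ is this product with $\mathbf z_n$ omitted. The *rank* of a tensor is always its real CP rank, the least number of terms that sum to it. A family of that many terms with that sum is a *minimal decomposition*. For a finite family $\mathcal E$ of terms, with repetitions allowed, we put

$$V_n(\mathcal E)=\operatorname{span}\{\mathbf z_n:z\in\mathcal E\},\qquad \rho(\mathcal E)=\sum_{n=1}^N\dim V_n(\mathcal E).$$

We use three standard facts.

- **(F1)** Multiplying by matrices in the modes does not increase the rank. In particular, padding with zeros preserves it.
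- **(F2)** A subfamily of a minimal decomposition is a minimal decomposition of its own sum.
- **(F3)** In a minimal decomposition $\mathcal D$ of $\underline{\mathbf Y}$, the tensors $z^{(n)}$, $z\in\mathcal D$, are linearly independent for each $n$, since otherwise one term could be absorbed into the others. Hence $V_n(\mathcal D)$ is the column space of $\mathbf Y_{(n)}$.

Finally, $s(\underline{\mathbf Y})$ is the least size of a determining set for $\underline{\mathbf Y}$.

## 2 Main results

### 2.1 Matrix case ($N=2$)

By (1), every rank-$R$ matrix of side $I$ has a determining set of size $R^2+2R(I-R)$. For $N=2$ we have $P=Q=R$, and both sides of (2) equal this number.

The proof of (1) uses that the rows of $\mathbf W$ span the corresponding partial rows of every rank-$R$ matrix containing $\mathbf W$. For tensors, a new slice may instead be built from any minimal decomposition of the subtensor. The next theorem accounts for this.

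### 2.2 Determining sets for tensors

**Theorem 1 (Fiber sampling for the CP model)** *Let $\underline{\mathbf Y}$ have rank $R$. Suppose that the rows of $\mathbf Y_{(n)}$ indexed by $\mathcal I_n$ span its row space for each $n$, and let $\underline{\mathbf W}=\underline{\mathbf Y}(\mathcal I_1,\dots,\mathcal I_N)$. Define*

$$L_n=\operatorname{span}\{z^{(n)}: z\text{ belongs to some minimal decomposition of }\underline{\mathbf W}\}.\tag{3}$$

*Let $\mathcal J_n\subseteq\prod_{m\ne n}\mathcal I_m$ be such that no nonzero element of $L_n$ vanishes on $\mathcal J_n$. Then $\underline{\mathbf W}$ has rank $R$, and $\underline{\mathbf W}$ together with the $n$-mode fibers indexed by $\mathcal J_n$, $n=1,\dots,N$, forms a determining set. In particular, the whole cross is determining.*

**Proof** Choose $\mathbf M_n$ with $\mathbf Y_{(n)}=\mathbf M_n\mathbf Y_{(n)}(\mathcal I_n,:)$. Applying these identities one mode after another gives, as in [1, Corollary 1],

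$$\underline{\mathbf Y}=[\![\underline{\mathbf W};\mathbf M_1,\dots,\mathbf M_N]\!].\tag{4}$$

By (F1), $\underline{\mathbf W}$ has rank $R$.

Let $\underline{\mathbf Z}=\sum_{r=1}^R\mathbf B_1(:,r)\circ\dots\circ\mathbf B_N(:,r)$ agree with $\underline{\mathbf Y}$ on the sampled positions. Restricting its summands to the subtensor gives a decomposition of $\underline{\mathbf W}$ with $R$ summands, which is therefore minimal. Let the rows of $\mathbf K_n$ be its $R$ tensors $z^{(n)}$, evaluated on $\mathcal J_n$. By (F3) and the choice of $\mathcal J_n$, the matrix $\mathbf K_n$ has full row rank.

Equating the sampled $n$-mode fibers of the two tensors, we obtain

$$\mathbf B_n\mathbf K_n=\mathbf M_n\mathbf W_{(n)}(:,\mathcal J_n)=\mathbf M_n\mathbf B_n(\mathcal I_n,:)\mathbf K_n.\tag{5}$$

Hence $\mathbf B_n=\mathbf M_n\mathbf B_n(\mathcal I_n,:)$ for all $n$, and (4) gives $\underline{\mathbf Z}=\underline{\mathbf Y}$. ∎

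**Remark 1** We can always take $|\mathcal J_n|=\dim L_n$, with a choice that depends only on $\underline{\mathbf W}$. If $\underline{\mathbf W}$ has a unique minimal decomposition, this gives $R$ fibers per mode, as in FSTD2.

### 2.3 Lower bounds

The following observation converts minimal decompositions into entries that must be read.

**Proposition 1** *Let $z$ belong to a minimal decomposition of $\underline{\mathbf Y}$, and let $z'$ be obtained from $z$ by replacing one factor with any nonzero vector. Then every determining set meets the support of $z'$.*

**Proof** The sum $z+z'$ has rank at most one, so the rank of $\underline{\mathbf Y}+z'$ is at most that of $\underline{\mathbf Y}$. The two tensors differ exactly on the support of $z'$. ∎

In particular, if all factors of $z$ but one are multiples of coordinate vectors, a whole fiber must be read. For $N=3$, a single matrix slice already forces many fibers.

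**Theorem 2 (Lower bound for 3-way tensors)** *For $I\ge R$,*

$$s(3,R,I)\ge R^3+(R^2+2R)(I-R).\tag{6}$$

**Proof** Let $\mathbf G=\mathbf I+\mathbf 1\mathbf 1^T\in\mathbb R^{R\times R}$. Its inverse $\mathbf I-\mathbf 1\mathbf 1^T/(R+1)$ has no zero entry. Put $y_{1jk}=\mathbf G(j,k)$ for $j,k\le R$, and let the other entries be zero. This tensor has rank $R$.

For $j,k\le R$ and $c=1/\mathbf G^{-1}(k,j)$, the matrix $\mathbf G-c\,\mathbf e_j\mathbf e_k^T$ is singular. Thus $c\,\mathbf e_1\circ\mathbf e_j\circ\mathbf e_k$ belongs to a minimal decomposition. By Proposition 1, every determining set contains the three fibers through $(1,j,k)$. Together these fibers have $R^2I+2R(I-R)$ entries. ∎

For general $N$ we need a tensor of rank $O(NP)$ whose minimal decompositions reach all $P^{N-1}$ fibers in every mode. We work in the algebra $\mathcal A=\mathbb R[x]/(x^P)$, where an element is invertible exactly when its constant coefficient is nonzero. Let $[h]$ be the representative of $h$ of degree less than $P$, and let $\tau(h)$ be its coefficient of $x^{P-1}$. Using the basis $f_1=1$, $f_i=x^{i-1}-x^{i-2}$ ($2\le i\le P$), define the symmetric integer tensor

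$$\underline{\mathbf W}(i_1,\dots,i_N)=\tau(f_{i_1}f_{i_2}\cdots f_{i_N}).\tag{7}$$

**Theorem 3 (Optimality of FSTD1 for an $N$-way tensor)** *Let $\underline{\mathbf Y}$ be the tensor (7) padded with zeros to side $I\ge P$. Its rank is $R=(N-1)(P-1)+1$, and all its $n$-mode unfoldings have rank $P$. A set of positions is determining for $\underline{\mathbf Y}$ if and only if it contains the cross of $\mathcal I_1=\dots=\mathcal I_N=\{1,\dots,P\}$. Consequently,*

$$s(\underline{\mathbf Y})=P^N+NP^{N-1}(I-P).$$

**Proof** We first show, by induction on $N\ge1$, that for every invertible $w$ the multilinear form $\tau(wh_1\cdots h_N)$ is not a sum of fewer than $(N-1)(P-1)+1$ products of linear forms. For $N=1$ it suffices that the form is nonzero. For $N\ge2$, suppose that

$$\tau(wh_1\cdots h_N)=\sum_{r=1}^S\alpha_{1r}(h_1)\cdots\alpha_{Nr}(h_N).$$

For each $h_N\ne0$, the left side can be made nonzero by taking $h_1=w^{-1}x^k$ for a suitable $k$, and the other arguments equal to $1$. This shows that the unfoldings of (7) have rank $P$. It also shows that the forms $\alpha_{Nr}$ have no common zero other than $0$.

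Hence $P-1$ of these forms are linearly independent on the $(P-1)$-dimensional space $x\mathcal A$. They vanish simultaneously at some $h\in1+x\mathcal A$. Substituting $h_N=h$ removes $P-1$ products and leaves a form of the same kind in $N-1$ arguments, with the invertible element $wh$. This completes the induction, so the rank is at least $R$.

Next we construct decompositions with $R$ terms. Put $g_j=1+x+\dots+x^{P-j}$. Then $\tau(g_jh)$ is the sum of the coefficients of $x^{j-1},\dots,x^{P-1}$ in $h$, so

$$\tau(g_jf_i)=\delta_{ij},\qquad \tau(g_1h)=[h](1).\tag{8}$$

Fix any $j_2,\dots,j_N\le P$. Define $w_n=g_{j_n}g_1^{-1}$ for $n\ge2$, and $w_1=(w_2\cdots w_N)^{-1}$. The ordinary polynomial $\prod_{n\ge2}[w_nh_n]$ has degree at most $R-1$. We expand it in the Lagrange polynomials $\ell_1,\dots,\ell_R$ of the nodes $1,\dots,R$, multiply by $w_1h_1$ and apply $\tau$. This gives

$$\tau(h_1\cdots h_N)=\sum_{r=1}^R\tau(w_1h_1\ell_r)\prod_{n=2}^N[w_nh_n](r).\tag{9}$$

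Thus the rank is $R$, and (9) is a minimal decomposition. In particular, none of its summands is zero.

By (8), $[w_nf_i](1)=\tau(g_{j_n}f_i)=\delta_{ij_n}$. The term $r=1$ therefore has the form $\mathbf a\circ\mathbf e_{j_2}\circ\dots\circ\mathbf e_{j_N}$. By Proposition 1, every determining set for $\underline{\mathbf Y}$ contains the fiber $(:,j_2,\dots,j_N)$. The indices were arbitrary and the tensor is symmetric, so every determining set contains the cross. The cross is determining by Theorem 1. ∎

**Corollary 1** *The lower bound in (2) holds for all $N\ge2$ and $I\ge R$.*

**Proof** Take $P=\lceil R/(N-1)\rceil$ and $t=R-(N-1)(P-1)-1\ge0$. Then $P+t\le R\le I$. Add to the tensor of Theorem 3 the terms $\mathbf e_p\circ\dots\circ\mathbf e_p$ for $p=P+1,\dots,P+t$.

Each addition raises the rank by one. Indeed, a minimal decomposition of the enlarged tensor has a first factor $\mathbf a$ with $a_p\ne0$. Multiplying by $\mathbf I-\mathbf a\mathbf e_p^T/a_p$ in mode 1 and by $\mathbf I-\mathbf e_p\mathbf e_p^T$ in mode 2 removes that term and restores the previous tensor.

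The final tensor has rank $R$, and each decomposition (9), together with the new terms, is minimal. Proposition 1 again forces the whole cross. ∎

**Corollary 2** *If $2\le R\le N$ and $I\ge R$, then $s(N,R,I)\ge 2^{R-1}N(I-2)$.*

**Proof** Take the $R$-way tensor of Theorem 3 with $P=2$, which has rank $R$, and form its outer product with $N-R$ copies of $\mathbf e_1$. Fix a mode $n$ and an index $i\ge3$. Put $m=n$ if $n\le R$, and $m=1$ otherwise.

For each of the $2^{R-1}$ choices of indices in $\{1,2\}$ for the modes $\{1,\dots,R\}\setminus\{m\}$, some minimal decomposition contains a term with those coordinate vectors as factors. Replace its $n$-th factor with $\mathbf e_i$. The resulting supports are pairwise disjoint. They are also disjoint for different pairs $(n,i)$, because $i$ is their only index larger than 2. Now apply Proposition 1. ∎

**Remark 2** The order of the bound does not depend on zero padding. Let $I=qP$, let $\mathbf A$ consist of $q$ stacked identity matrices, and put $\underline{\mathbf Y}=[\![\underline{\mathbf W};\mathbf A,\dots,\mathbf A]\!]$. This tensor has the same rank as (7), and its fiber spaces have the least possible coherence. Proposition 1 applies to the tensors $\mathbf e_i\circ\mathbf A\mathbf e_{j_2}\circ\dots\circ\mathbf A\mathbf e_{j_N}$, whose supports are disjoint. Hence $s(\underline{\mathbf Y})\ge P^{N-1}I$.

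**Remark 3** Consider a deterministic adaptive algorithm that may decline to answer, but never returns a wrong tensor on an input of rank at most $R$. Whenever it answers on an input of rank $R$, it has read a determining set, so the bounds above apply to it. FSTD2 does reproduce the tensor of Theorem 3 from $P$ fibers per mode. However, for $N\ge3$ and $I>P\ge2$, it returns the same output for other tensors of rank $R$.

These examples have many minimal decompositions. The next theorem shows that, for $N=3$, the cubic cost of the subtensor remains even when the decomposition is unique and orthogonal.

**Theorem 4 (Diagonal 3-way tensors)** *Let $\underline{\mathbf Y}=\sum_{r=1}^R\mathbf e_r\circ\mathbf e_r\circ\mathbf e_r$ have side $I\ge R\ge4$. Then*

$$s(\underline{\mathbf Y})\ge R(3I-2)+\tfrac1{12}R(R-1)(R-2).$$

**Proof** By Proposition 1, a determining set contains the fibers through the positions $(r,r,r)$, $r\le R$. These have $R(3I-2)$ entries, each with a repeated index.

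Let $\mathbb F_4=\{0,1,\omega,\omega^2\}$ be the field with four elements, and let $\underline{\mathbf T}(a,b,c)$ be the indicator of $a+\omega b+\omega^2c=0$. Since $1+\omega+\omega^2=0$, a solution with two equal coordinates has all three equal. So $\underline{\mathbf T}$ has four ones on the diagonal and twelve at positions with distinct indices. Its real rank is at most four, because

$$\underline{\mathbf T}(a,b,c)=\tfrac14\sum_\chi\chi(a)\chi(\omega b)\chi(\omega^2c),$$

where $\chi$ runs over the four additive characters of $\mathbb F_4$, all with values $\pm1$.

Given an injection of $\mathbb F_4$ into $\{1,\dots,R\}$, replace the corresponding four terms of $\underline{\mathbf Y}$ by $\underline{\mathbf T}$. The rank stays at most $R$ and exactly twelve entries change, so a determining set contains one of them. For a uniformly random injection, each of the twelve positions is uniform among the $R(R-1)(R-2)$ triples of distinct indices. By averaging, the set contains at least one twelfth of these triples. ∎

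## 3 A Block Structure for the Minimal Decompositions

To obtain an upper bound from Theorem 1, we must bound $\dim L_n$. This space involves all minimal decompositions of $\underline{\mathbf W}$, and there may be infinitely many. We show that they are confined to common blocks of small size.

A family $\mathcal E$ of terms is *connected* if $\operatorname{span}\mathcal F\cap\operatorname{span}(\mathcal E\setminus\mathcal F)\ne0$ for every nonempty proper subfamily $\mathcal F$. By repeated splitting, any family can be partitioned into connected parts whose spans form a direct sum. This has the following consequence.

- **(F4)** If $\mathcal D$ and $\mathcal D'$ have the same sum, their disjoint union can be partitioned into connected parts $\mathcal S\sqcup\mathcal S'$, where $\mathcal S\subseteq\mathcal D$ and $\mathcal S'\subseteq\mathcal D'$ have the same sum.

Given subspaces $U_n\subseteq\mathbb R^{I_n}$, we say that $\mathcal E$ is *attached* to $U=U_1\otimes\dots\otimes U_N$ if

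$$\operatorname{span}\mathcal F\cap\big(U+\operatorname{span}(\mathcal E\setminus\mathcal F)\big)\ne0$$

for every nonempty $\mathcal F\subseteq\mathcal E$.

**Proposition 2** *If $\mathcal E$ is attached to $U$, then*

$$\sum_{n=1}^N\big(\dim(U_n+V_n(\mathcal E))-\dim U_n\big)\le\dim(U+\operatorname{span}\mathcal E)-\dim U.\tag{10}$$

**Proof** Let $N=2$. We add the terms in groups, starting from $\mathcal E_0=\emptyset$. At each stage put $X=U+\operatorname{span}\mathcal E_0$ and $X_n=U_n+V_n(\mathcal E_0)$, so that $X\subseteq X_1\otimes X_2$.

If $\mathcal E_0\ne\mathcal E$, then some nonzero combination $\mathbf H=\sum_{i=1}^mc_i\mathbf a_i\mathbf b_i^T$ of the remaining terms lies in $X$. Choose one with $m$ least. Its terms are linearly independent, and any $m-1$ of them are independent modulo $X$. Adding them to $\mathcal E_0$ therefore raises $\dim X$ by $m-1$.

Let $\delta_n$ be the corresponding increase of $\dim X_n$. Reducing the vectors $\mathbf a_i$ modulo $X_1$ makes $\mathbf H$ zero, so Sylvester's rank inequality gives $\delta_1+\dim\operatorname{span}\{\mathbf b_i\}\le m$. The row space of $\mathbf H$ is a nonzero subspace of $X_2\cap\operatorname{span}\{\mathbf b_i\}$, so $\dim\operatorname{span}\{\mathbf b_i\}\ge\delta_2+1$. Thus $\delta_1+\delta_2\le m-1$, and summing over the stages proves (10).

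For $N>2$, put $U'=U_2\otimes\dots\otimes U_N$ and $\mathcal E'=\{z^{(1)}:z\in\mathcal E\}$. By the case $N=2$, the right side of (10) is at least

$$\big(\dim(U_1+V_1(\mathcal E))-\dim U_1\big)+\big(\dim(U'+\operatorname{span}\mathcal E')-\dim U'\big).$$

The family $\mathcal E'$ is attached to $U'$, because two subspaces with zero intersection still have zero intersection after tensoring with $\mathbb R^{I_1}$. Induction on $N$ completes the proof. ∎

Taking for $U$ the line through one member of a connected family recovers the splitting theorem of [12]:

$$\rho(\mathcal E)-N\le\dim\operatorname{span}\mathcal E-1.\tag{11}$$

This bounds each part in (F4). It does not bound a union of overlapping parts that come from different decompositions. For that we need the following estimate.

**Proposition 3** *Let $\mathcal S$ and $\mathcal S'$ be minimal decompositions of the same tensor, with $\mathcal S\sqcup\mathcal S'$ connected. For every nonempty $\mathcal K\subseteq\mathcal S$,*

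$$\rho(\mathcal S)-\rho(\mathcal K)\le2|\mathcal S\setminus\mathcal K|.\tag{12}$$

**Proof** Put $\mathcal T=\mathcal S\setminus\mathcal K$ and $\mathcal G=\mathcal T\sqcup\mathcal S'$, so that $|\mathcal G|=|\mathcal K|+2|\mathcal T|$. For each $n$, consider the matroid on $\mathcal G$ in which a subfamily is independent when its $n$-th factors are linearly independent modulo $V_n(\mathcal K)$. Its rank function is

$$r_n(\mathcal F)=\dim V_n(\mathcal K\cup\mathcal F)-\dim V_n(\mathcal K).$$

Let $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_N$, with $\mathcal H_n$ independent in the $n$-th matroid. For each $n$ there is a linear map that fixes $V_n(\mathcal K)$ pointwise and annihilates the $n$-th factors of $\mathcal H_n$. Apply these maps, one in each mode, to

$$\sum_{z\in\mathcal K}z=\sum_{z\in\mathcal S'}z-\sum_{z\in\mathcal T}z.$$

The left side is unchanged and has rank $|\mathcal K|$ by (F2). At most $|\mathcal G|-|\mathcal H|$ terms survive on the right. Hence $|\mathcal H|\le2|\mathcal T|$.

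The matroid union theorem [13, Chapter 42] states that the largest size of such an $\mathcal H$ equals $\min_{\mathcal F\subseteq\mathcal G}\big(|\mathcal G\setminus\mathcal F|+\sum_nr_n(\mathcal F)\big)$. Therefore some $\mathcal F\subseteq\mathcal G$ satisfies

$$|\mathcal G\setminus\mathcal F|+\rho(\mathcal K\cup\mathcal F)-\rho(\mathcal K)\le2|\mathcal T|.\tag{13}$$

The space $U=\bigotimes_nV_n(\mathcal K\cup\mathcal F)$ contains every term of $\mathcal K\cup\mathcal F$. Since $\mathcal S\sqcup\mathcal S'$ is connected and $\mathcal K$ is nonempty, the remaining family $\mathcal G\setminus\mathcal F$ is attached to $U$. Proposition 2 gives

$$\rho(\mathcal S\sqcup\mathcal S')-\rho(\mathcal K\cup\mathcal F)\le|\mathcal G\setminus\mathcal F|.$$

Combining this with (13) proves (12). ∎

**Theorem 5 (Common blocks of all minimal decompositions)** *A minimal decomposition $\mathcal D$ of a tensor $\underline{\mathbf W}$ can be partitioned into blocks $\mathcal D_1,\dots,\mathcal D_q$, with sums $\underline{\mathbf W}_1,\dots,\underline{\mathbf W}_q$, such that:*

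*(i) every minimal decomposition of $\underline{\mathbf W}$ is a union of minimal decompositions of $\underline{\mathbf W}_1,\dots,\underline{\mathbf W}_q$;*

*(ii) the $N$ unfolding ranks of $\underline{\mathbf W}_j$ have sum at most $N+2(|\mathcal D_j|-1)$.*

**Proof** Apply (F4) to $\mathcal D$ and each minimal decomposition $\mathcal D'$. By (F2), the two halves of each part are minimal decompositions of the same tensor, so both are nonempty. Call the subfamilies $\mathcal S\subseteq\mathcal D$ that arise in this way *exchangeable*.

Let the blocks be the classes of the equivalence relation generated by membership in a common exchangeable subfamily. Each exchangeable subfamily lies in one block. Grouping the halves $\mathcal S'$ accordingly proves (i).

A block can be grown from a single term by repeatedly adding an exchangeable $\mathcal S$ that meets the current family $\mathcal K$. The function $\rho$ is a sum of rank functions, so it is submodular. With Proposition 3 this gives

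$$\rho(\mathcal K\cup\mathcal S)-\rho(\mathcal K)\le\rho(\mathcal S)-\rho(\mathcal S\cap\mathcal K)\le2|\mathcal S\setminus\mathcal K|.$$

A single term has $\rho=N$, so $\rho(\mathcal D_j)\le N+2(|\mathcal D_j|-1)$. By (F3), this is (ii). ∎

**Remark 4** The constant 2 in (ii) cannot be lowered, even for large $N$. For $N=2R-2\ge2$, the $2R$ outer powers $(1,t)\circ\dots\circ(1,t)$, $t=1,\dots,2R$, satisfy exactly one linear relation, and it involves all of them. Moving $R$ terms to each side gives two decompositions with no common proper partial sum. They are minimal, because grouping the modes into two equal halves gives a matrix of rank $R$. There is thus a single block, and its unfolding ranks have sum $2N=N+2(R-1)$.

### 3.1 Number of sampled entries

**Theorem 6 (Upper bound for $N$-way tensors)** *A tensor of rank $R$ with all $I_n\ge R$ has a determining set formed by a subtensor of side $R$ and at most $N(1+2(R-1)/N)^{N-1}$ fibers through it. At most $4^{R-1}$ of these fibers belong to any one mode. In particular, the upper bound in (2) holds.*

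**Proof** Each unfolding has rank at most $R$, so we can apply Theorem 1 with $|\mathcal I_n|=R$ and $|\mathcal J_n|=\dim L_n$. Apply Theorem 5 to the subtensor. Put $k_j=|\mathcal D_j|$, and let $d_{j1},\dots,d_{jN}$ be the unfolding ranks of $\underline{\mathbf W}_j$. By (i) and (F3),

$$\dim L_n\le\sum_{j=1}^q\prod_{m\ne n}d_{jm}.\tag{14}$$

Let $\phi(k)=(1+2(k-1)/N)^{N-1}$. Maclaurin's inequality and (ii) give

$$\sum_{n=1}^N\prod_{m\ne n}d_{jm}\le N\Big(\frac1N\sum_md_{jm}\Big)^{N-1}\le N\phi(k_j).$$

The logarithmic derivative of $\phi(k)/k$ has the sign of $(N-2)(2k-1)$, so this ratio is nondecreasing for $k\ge1$. Since $\sum_jk_j=R$, we obtain $\sum_j\phi(k_j)\le\phi(R)$, which proves the first bound.

For the second, use $d\le2^{d-1}$ and (ii) in (14). This gives $\dim L_n\le\sum_j4^{k_j-1}\le4^{R-1}$. Finally, for side $I$, each fiber adds $I-R$ entries to the subtensor. ∎

For $N=3$ the number of fibers is at most $(2R+1)^2/3\le\frac43(R^2+2R)$, so (6) is sharp within a factor $4/3$. When $N$ is much larger than $R$, the subtensor is the expensive part, and the next theorem removes its dependence on $N$.

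**Theorem 7 (Upper bound for many modes)** *For $N\ge2$ and $I\ge R$,*

$$s(N,R,I)\le R^{R^3}+R\,4^{R-1}NI.$$

**Proof** By Theorem 6, we may assume $R\ge2$ and $N>R^3$. Fix a minimal decomposition $\mathcal D$ of $\underline{\mathbf Y}$. Say that two terms *differ* in a mode if their factors there are not proportional. For each pair of terms, mark $2R-1$ modes in which they differ, or all such modes if there are fewer. This marks at least one and fewer than $R^3$ modes. Merge the unmarked modes into a single last mode, obtaining an $M$-way tensor $\widetilde{\underline{\mathbf Y}}$ with $2\le M\le R^3$.

We claim that, in every minimal decomposition $\mathcal D'$ of $\widetilde{\underline{\mathbf Y}}$, the last factors are outer products over the unmarked modes. Consider a part $\mathcal S\sqcup\mathcal S'$ given by (F4). Here $\mathcal S$ is nonempty, because $\mathcal D'$ is minimal. The part has at most $2R$ terms and satisfies a linear relation. By (11), two terms of $\mathcal S$ differ in at most $2R-2$ marked modes. By the marking rule, they then differ in no unmarked mode. Thus the last unfolding of the sum of $\mathcal S$ has its column space spanned by one outer product. Applying (F2) and (F3) to $\mathcal S'$ proves the claim. In particular, $\widetilde{\underline{\mathbf Y}}$ has rank $R$.

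Take the subtensor and fibers that Theorem 6 provides for $\widetilde{\underline{\mathbf Y}}$. Read the fibers of the last mode only at multi-indices that differ in at most one place from one of the $R$ members of $\mathcal I_M$. In total, at most $R^M+R\,4^{R-1}NI$ entries are read.

Let $\underline{\mathbf Z}$ be an $N$-way tensor of rank at most $R$ with the same entries there. Merge its modes in the same way, and use the notation of the proof of Theorem 1. Equation (5) gives $\mathbf B_n=\mathbf M_n\mathbf B_n(\mathcal I_n,:)$ for $n<M$. For $n=M$, it gives this equality on the rows that were read.

The columns of $\mathbf B_M$ are outer products by construction. Those of $\mathbf M_M\mathbf B_M(\mathcal I_M,:)$ are outer products by (4) and the claim. Corresponding columns are nonzero at some member of $\mathcal I_M$, and they agree on all fibers through it. An outer product is fixed by its fibers through a nonzero entry, so the columns coincide. Hence $\underline{\mathbf Z}=\underline{\mathbf Y}$. ∎

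## 4 Numerical examples

### 4.1 The smallest case of the construction

For $N=3$ and $P=2$, an entry of (7) equals $0$, $1$, $-2$ or $3$ when zero, one, two or three of its indices equal 2. Writing $\mathbf v^{\circ2}=\mathbf v\circ\mathbf v$, formula (9) for $(j_2,j_3)=(1,1)$ and $(2,2)$ gives

$$\begin{aligned}\underline{\mathbf W}&=\tfrac12(-5,11)\circ(1,0)^{\circ2}+(4,-7)\circ(1,1)^{\circ2}+\tfrac12(-3,5)\circ(1,2)^{\circ2}\\&=\tfrac12(7,-1)\circ(0,1)^{\circ2}-(2,1)\circ(-1,3)^{\circ2}+\tfrac12(1,1)\circ(-2,5)^{\circ2}.\end{aligned}$$

After zero padding, the first line lets us overwrite the fiber $(:,1,1)$ arbitrarily without exceeding rank 3. The second does the same for $(:,2,2)$.

### 4.2 Size of the bounds

Table 1 evaluates the coefficient of $I$ in our bounds. For comparison it lists the numbers of fibers read by FSTD2 and FSTD1 with $R$ indices per mode.

Table 1: Coefficient of $I$ in the number of sampled entries. The lower bound is (6) for $N=3$ and (2) otherwise.

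| $N$ | $R$ | FSTD2 | Lower bound | Upper bound | FSTD1 |
|---|---|---|---|---|---|
| 3 | 10 | 30 | 120 | 147 | 300 |
| 4 | 13 | 52 | 500 | 1,372 | 8,788 |
| 5 | 21 | 105 | 6,480 | 32,805 | 972,405 |
| 6 | 31 | 186 | 100,842 | 966,306 | 171,774,906 |

## 5 Conclusions

We have shown that, for fixed $N$, determining a real tensor of CP rank $R$ among all tensors of CP rank at most $R$ takes on the order of $R^{N-1}I$ exact entries in the worst case. The reduction from FSTD1 to FSTD2 therefore does not carry over to the whole CP model, and for the tensor (7) no entry of the FSTD1 pattern can be omitted. What can be saved in the worst case is a constant factor for each $N$: the fiber count is that of $\Theta(1+R/N)$ indices per mode rather than $R$.

Two gaps remain. The quantities $P$ and $Q$ in (2) differ by a factor close to 2 when $R\gg N\gg1$, and Remark 4 shows that the constant in Theorem 5 cannot be improved to close this gap. We have also not optimized the terms independent of $I$ when $N$ and $R$ are both large.

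## References

[1] C. F. Caiafa and A. Cichocki. Generalizing the column-row matrix decomposition to multi-way arrays. *Linear Algebra and its Applications*, 433:557–573, 2010.

[2] A. Zhang. Cross: efficient low-rank tensor completion. *Annals of Statistics*, 47(2):936–964, 2019.

[3] H. Cai, K. Hamm, L. Huang, and D. Needell. Mode-wise tensor decompositions: multi-dimensional generalizations of CUR decompositions. *Journal of Machine Learning Research*, 22, 2021.

[4] I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications*, 432:70–88, 2010.

[5] M. Ashraphijuo and X. Wang. Fundamental conditions for low-CP-rank tensor completion. *Journal of Machine Learning Research*, 18, 2017.

[6] H. Hamaguchi and S. Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504, 2024.

[7] C. Haselby, M. Iwen, S. Karnik, and R. Wang. Tensor Deli: tensor completion for low CP-rank tensors via random sampling. arXiv:2403.09932, 2024.

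[8] A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. In *Advances in Neural Information Processing Systems 26*, 2013.

[9] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[10] M. Bläser, H. Mayer, and D. Shringi. On the multilinear complexity of associative algebras. In *Proceedings of STACS*, 2023.

[11] A. Bernardi, A. Oneto, and P. Santarsiero. Decomposition loci of tensors. arXiv:2407.18138, 2024.

[12] B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 11:e27, 2023.

[13] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
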